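# Does DoWG Need a Leash? Self-Stabilization and a Universal Stepsize with an Additive Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for DoWG (Distance over Weighted Gradients) require a bounded domain or a damped stepsize. Yet the method appears to regulate itself: its stepsize rises to the edge of stability, and growing gradients push it back. We ask whether this mechanism suffices on its own. On convex quadratics it does: unmodified DoWG converges, and it matches tuned gradient descent after a logarithmic warm-up. In general it does not: on a ridge-regularized sum of squared hinges, DoWG diverges exponentially for all but countably many admissible initial distance estimates. We then introduce *Leashed DoWG*, which is parameter-free, search-free and universal on unbounded domains. On smooth convex problems it needs $O(LD_0^2/\varepsilon+\log(D_0/r_\epsilon))$ gradients. The logarithm is additive, as for line search, whereas it multiplies the leading term in earlier bounds for distance-adaptive methods.

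## 1 Introduction

We consider unconstrained minimization,
$$\min_{x\in\mathbb R^d} f(x),\tag{OPT}$$
of a convex function $f$ with a minimizer $x_*$. Let $f_*=f(x_*)$ and $D_0=\|x_0-x_*\|$. The methods we study have the form $x_{t+1}=x_t-\eta_tg_t$, where $g_t$ is a subgradient at $x_t$ and $g_0\ne0$. Their only input is a distance estimate $r_\epsilon\in(0,D_0]$, which may be extremely small. We write $\log_+z=1+\log z$ and $\Lambda=\log_+(D_0/r_\epsilon)$.

DoWG (Khaled et al., 2023) takes $\eta_t=h_t$, where
$$r_t=\max\Big\{r_\epsilon,\ \max_{k\le t}\|x_k-x_0\|\Big\},\qquad v_t=\sum_{k=0}^t r_k^2\|g_k\|^2,\qquad h_t=\frac{r_t^2}{\sqrt{v_t}}.\tag{DoWG}$$
With projections onto a bounded set, DoWG is *universal*: it attains the rates of tuned gradient descent on both Lipschitz and smooth functions, up to logarithmic factors. For unbounded domains, Khaled et al. divide the stepsize by a logarithm of $v_t/v_0$, which costs further such factors.

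They also observe that on a least-squares problem the stepsize climbs to about $2/L$ and stays near it. Their explanation is a feedback loop: an excessive stepsize inflates the gradients, which lowers the stepsize. However, an excessive stepsize also inflates the distance $r_t$. For a function with quadratic growth, multiplying all distances by $c$ multiplies both $r_t^2$ and $\sqrt{v_t}$ by $c^2$. Scaling alone therefore does not say which effect wins. This leads to our question:

> Does DoWG really stabilize itself? If not, what does it cost to stabilize it?

**Our contributions.** The upward half of the feedback loop always works. On every smooth convex function, the DoWG stepsize stays above $1/(14L)$ after $O(\Lambda)$ steps (Theorem 1). The downward half works on quadratics, where DoWG attains the rate $O(LD_0^2/T)$ with no projection, damping or logarithmic factor (Theorem 2). It fails on a strongly convex piecewise quadratic, where the stepsize remains arbitrarily far above $2/L$ forever (Theorem 3). Finally, we give a damping rule that keeps the iterates bounded on every convex function and preserves the upward half. The resulting method is universal, and on smooth problems it pays for $r_\epsilon$ only additively (Theorems 4 and 5).

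| Algorithm | No search | Nonsmooth guarantee | Gradients needed, smooth case |
|---|---|---|---|
| Line search (Nesterov, 2015) | ✗ | ✓ (given $\varepsilon$) | $K+{}$a logarithm |
| Bisection (Carmon and Hinder, 2022) | ✗ | ✓ | $K\times{}$a double logarithm |
| AdGD (Malitsky and Mishchenko, 2020) | ✓ | ✗ | $K$, up to initialization terms |
| Normalized online learners (Orabona, 2023; Kwon, 2026) | ✓ | ✓ | $K\times{}$logarithms |
| Damped DoWG (Khaled et al., 2023) | ✓ | ✓ | $K\times{}$logarithms |
| DADA (Moshtaghifar et al., 2025) | ✓ | ✓ | $K\Lambda^2$ |
| Unmodified DoWG (**Theorems 2, 3**) | ✓ | on bounded domains | $K+\Lambda$ on quadratics; can diverge otherwise |
| Leashed DoWG (**Theorems 4, 5**) | ✓ | ✓ | $K+\Lambda$ |

*Table 1: Non-accelerated methods for (OPT) at accuracy $\varepsilon$. Here $K=LD_0^2/\varepsilon$, and constants are omitted.*

## 2 Related Work

**Distance adaptation.** The estimator $r_t$ comes from DoG (Ivgi et al., 2023), which builds on Carmon and Hinder (2022). Prodigy (Mishchenko and Defazio, 2024) weights gradients as DoWG does, but uses a different distance estimate. DADA (Moshtaghifar et al., 2025) combines $r_t$ with dual averaging. Its authors point out that their logarithm is multiplicative, while that of line search is additive. Theorem 5 closes this gap for smooth functions.

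**Instability.** Ivgi et al. (2023, Appendix C.3) give a nonsmooth function on which DoG travels a distance of order $D_0\sqrt T$, for $T$ up to the dimension. Our example is smooth and strongly convex, the growth is exponential and never stops, and $r_\epsilon$ need not be tuned. The contrast between Theorems 2 and 3 resembles that for the heavy-ball method (Lessard et al., 2016). The idea of obtaining stability by bounding the sum of squared step lengths is due to Carmon and Hinder and to Ivgi et al.

**Edge of stability.** Cohen et al. (2021) documented this regime in neural networks. Damian et al. (2023) and Arora et al. (2022) give local analyses for gradient descent and normalized gradient descent, respectively. Our results are global. Our stepsize lower bounds adapt an argument of Ward et al. (2019) for AdaGrad-Norm, which splits the run where the stepsize falls below $1/L$.

**Acceleration.** Parameter-free methods with momentum have a better dependence on $\varepsilon$ (Kreisler et al., 2024; Li and Lan, 2023). Like Khaled et al., we study stepsize rules for plain gradient descent, and we compare against a tuned constant stepsize.

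## 3 Algorithms and theory

We first examine the two halves of the feedback loop for unmodified DoWG, and then introduce the new method. All proofs are in the supplementary material, and all constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use the averages
$$\hat x_t=\frac1{\tau_t}\sum_{k=0}^t\eta_kx_k,\qquad \tau_t=\sum_{k=0}^t\eta_k.$$

### 3.1 Baseline: DoWG without a leash

**The stepsize rises.** Our first result needs no bound on the iterates.

**Theorem 1** (DoWG, stepsize floor). *Let $f$ be convex and $L$-smooth. Then DoWG satisfies $\eta_t\ge 1/(14L)$ for all $t\ge56\log_2(D_0/r_\epsilon)$. Moreover, for every $t$,*
$$\max_{k\le t}\eta_k\ \ge\ \Big(\frac L2+\frac{f(x_0)-f_*}{r_t^2}\Big)^{-1}.$$

The second bound shows that DoWG has come close to $2/L$, or passed it, as soon as $Lr_t^2\gg f(x_0)-f_*$.

**Quadratic analysis.** On least-squares problems, the stepsize also comes back down.

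**Theorem 2** (DoWG, quadratic $f$). *Let $f(x)=f_*+\frac12\langle x-x_*,A(x-x_*)\rangle$ with $A\succeq0$ and $\|A\|=L$. Then DoWG satisfies $f(\hat x_T)-f_*=O(D_0^2/\tau_T)$ for every $T$. In particular,*
$$f(\hat x_T)-f_*=O\Big(\frac{LD_0^2}{T}\Big)\qquad\text{for all }T\ge\max\{1,\ 112\log_2(D_0/r_\epsilon)\}.$$
*The iterates converge to a minimizer, and $\eta_t$ converges. Its limit is at most $2/L$, unless some $x_t-x_*$ is orthogonal to the top eigenspace of $A$.*

The proof rests on an inequality that holds on quadratics for every stepsize:
$$\|x_{t+1}-x_*\|^2-\|x_t-x_*\|^2\le\tfrac1{11}\,\eta_t^2\|g_{t+1}\|^2.$$
Thus a step away from the solution produces a large *next* gradient. The constant is good enough for $\sqrt{v_t}$ to outgrow $r_t^2$.

**Divergence.** For a piecewise quadratic, the next gradient can instead be small. Let $\gamma=1/n$ and $\mu=\gamma^3$. For $x=(a,y_1,\dots,y_n)\in\mathbb R^{n+1}$, with $y_0:=y_n$ and $(u)_+=\max\{u,0\}$, define
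$$f_n(x)=\frac{\gamma/2-\mu}{2}(-a)_+^2+\frac12(\gamma a-y_1)_+^2+\frac12\sum_{i=1}^n(\gamma y_{i-1}-y_i)_+^2+\frac\mu2\|x\|^2 .$$
For $n\ge4$, this function is $\mu$-strongly convex, its smoothness constant $L$ lies in $[1,3]$, and $x_*=0$.

**Theorem 3** (DoWG, divergence). *Let $n$ be sufficiently large and let $x_0=(-1,0,\dots,0)$, so that $D_0=1$. For all but countably many $r_\epsilon\in(0,1]$, there are $s\in\mathbb N$ and $p_0>0$ such that DoWG on $f_n$ satisfies*
$$\eta_t\ge\frac{n}{L}\qquad\text{and}\qquad\|x_t-x_*\|\ge1.1^{\,t-s}p_0\qquad\text{for all }t\ge s.$$

The first hinge is shallow, so it raises the stepsize to order $n$. Each later step overshoots one hinge, lands on its flat side, and activates the next hinge in the cycle. The gradients explode, but $r_t^2$ keeps pace with $\sqrt{v_t}$. Choosing a smaller $r_\epsilon$ does not help.

### 3.2 Leashed DoWG

Theorem 3 shows that some safeguard is needed. Dividing by $\log(v_t/v_0)$ is expensive, because this divisor remembers $r_\epsilon$ forever. We instead measure past steps against the *current* radius, so that the warm-up is forgotten.

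> **Algorithm 1: Leashed DoWG**
>
> **Input:** $x_0$ and $r_\epsilon$. Set $N_{-1}=0$.
>
> **For** $t=0,1,\dots,T$:
> 1. Compute $r_t$, $v_t$ and $h_t$ as in (DoWG).
> 2. Accumulate the squared undamped steps: $N_t=N_{t-1}+h_t^2\|g_t\|^2$.
> 3. Set $m_t=4+N_t/r_t^2$ and $\eta_t=h_t/m_t$.
> 4. Set $x_{t+1}=x_t-\eta_tg_t$.
>
> **Output:** $x_T^{\rm out}=\hat x_t$ for an index $t\le T$ that maximizes $\tau_t/r_t$.

The stepsize needs one more scalar than that of DoWG. It uses no function values, horizon or target accuracy. The iterates always stay in the ball $\mathcal B=\{x:\|x-x_*\|\le2D_0\}$ (Lemma 3), so regularity is needed only there.

**Nonsmooth analysis.**

**Theorem 4** (Leashed DoWG, Lipschitz $f$). *Let $f$ be convex, with subgradients of norm at most $G$ on $\mathcal B$. For every $T\ge1$,*
$$f(x_T^{\rm out})-f_*=O\Big(\frac{GD_0}{\sqrt T}\,\sqrt{\Lambda}\,\log_+T\Big).$$

This matches the bound for the gradient descent version of Prodigy, without taking $G$ as an input.

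**Smooth analysis.**

**Theorem 5** (Leashed DoWG, smooth $f$). *Let $f$ be convex, and $L$-smooth on $\mathcal B$. There is $t_0=O(\Lambda)$ such that $\eta_t=\Omega(1/L)$ for all $t\ge t_0$. For every $T\ge\max\{1,2t_0\}$,*
$$f(x_T^{\rm out})-f_*=O\Big(\frac{LD_0^2}{T}\Big).$$
*Hence $O(LD_0^2/\varepsilon+\Lambda)$ gradients suffice for accuracy $\varepsilon$.*

**Comparison with other universal methods.** The smooth bound of Khaled et al. is $O\big(\frac{LD^2}{T}\log_+\frac D{r_\epsilon}\big)$ on a domain of diameter $D$. Theorem 5 removes both the diameter and the logarithmic factor. To our knowledge, Algorithm 1 is the first universal, parameter-free stepsize rule to reach this complexity along a single gradient descent trajectory with no search. The additive term cannot be avoided by methods that satisfy $\|x_t-x_0\|\le2^tr_\epsilon$, since they need that many steps to travel a distance of order $D_0$.

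**Limitations.** Our results concern exact gradients and averaged iterates. We have not optimized the constants, and we report no experiments. Theorem 4 establishes universality, but it is not the best known nonsmooth bound: dual averaging avoids the factor $\log_+T$.

# Supplementary material

## 4 Results common to both algorithms

Write $\eta_t=h_t/m_t$ for both methods, with $m_t=1$ for DoWG. Put $v_{-1}=0$ and $\sigma_t=r_t\|g_t\|/\sqrt{v_t}\in[0,1]$, so that $\sigma_t^2=1-v_{t-1}/v_t$. The definitions give
$$\|x_{t+1}-x_t\|=\frac{\sigma_tr_t}{m_t}\le r_t,\qquad r_{t+1}\le2r_t,\tag{1}$$
$$\eta_t\|g_t\|^2=\frac{v_t-v_{t-1}}{m_t\sqrt{v_t}}\ge\frac{\sqrt{v_t}-\sqrt{v_{t-1}}}{m_t}.\tag{2}$$

Whenever we assume $L$-smoothness below, it is needed only on a convex set containing $x_*$ and the iterates. It implies
$$f(x_{k+1})\le f(x_k)-\eta_k(1-\eta_kL/2)\|g_k\|^2.\tag{3}$$
Convexity and (1) give $f(x_0)-f(x_{t+1})\le2\|g_0\|r_t$. Therefore, if $\eta_k\le1/L$ for all $p\le k\le t$, then
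$$\sum_{k=p}^t\eta_k\|g_k\|^2\le2\big(f(x_p)-f(x_0)\big)+4\|g_0\|r_t.\tag{4}$$

**Lemma 1.** *Let $\alpha,b>0$. If $\eta_t\ge\alpha r_t$ and $\tau_t\le br_t$ for all $t\le T$, then $T+1\le\frac{2b}\alpha\big(1+\log_2\frac{r_T}{r_\epsilon}\big)$.*

*Proof.* Suppose that $\ell\ge1$ indices $t\le T$ have $r_t\in[R,2R)$. At the last of them, $\ell\alpha R\le\tau_t\le2bR$, so $\ell\le2b/\alpha$. Sum this over $R=2^ir_\epsilon\le r_T$. ∎

For smooth $f$, put $\rho=\|g_0\|/(2L)\le D_0/2$. We call $t$ a *warm-up index* if $r_t\le\rho$. These indices form an initial segment, and $t_0$ denotes their number.

**Lemma 2.** *Every warm-up index satisfies $\frac12\|g_0\|\le\|g_t\|\le\frac32\|g_0\|$ and $\tau_t\le4r_t/\|g_0\|$.*

*Proof.* For $k\le t$ we have $\|g_k-g_0\|\le L\rho=\|g_0\|/2$. This gives the first claim, and also $\langle g_k,g_0\rangle\ge\|g_0\|^2/2$. Hence $\tau_t\|g_0\|^2/2\le\langle x_0-x_{t+1},g_0\rangle\le2r_t\|g_0\|$. ∎

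## 5 Proofs for DoWG

### 5.1 The stepsize floor

*Proof of Theorem 1.* We first show that for every $t$,
$$1/\eta_t\le2L+6\|g_0\|/r_t.\tag{5}$$
This is clear if $\eta_t>1/L$. Otherwise, let $p$ be the smallest index such that $\eta_k\le1/L$ for all $p\le k\le t$. Either $p=0$ or $\eta_{p-1}>1/L$, so $\sqrt{v_{p-1}}\le Lr_t^2$. Smoothness gives $f(x_p)-f(x_0)\le\|g_0\|r_t+Lr_t^2/2$. By (2) and (4),
$$\sqrt{v_t}\le\sqrt{v_{p-1}}+\sum_{k=p}^t\eta_k\|g_k\|^2\le2Lr_t^2+6\|g_0\|r_t,$$
which is (5).

At warm-up indices, (5) gives $\eta_t\ge r_t/(7\|g_0\|)$. Lemmas 1 and 2, with $\rho\le D_0/2$, then give $t_0\le56\log_2(D_0/r_\epsilon)$. For $t\ge t_0$ we have $r_t>\rho$, and (5) gives $1/\eta_t\le14L$.

For the second claim, let $\bar\eta=\max_{k\le t}\eta_k$. We may assume $\bar\eta<2/L$. By (2), (3) and $\sqrt{v_t}\ge r_t^2/\bar\eta$,
$$f(x_0)-f_*\ge(1-\bar\eta L/2)\sqrt{v_t}\ge(1/\bar\eta-L/2)\,r_t^2.\qquad∎$$

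### 5.2 Quadratic case

*Proof of Theorem 2.* Let $e_t=x_t-x_*$, with coordinates $e_{t,i}$ in an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_i$. At step $t$, write $z_i=\eta_t\lambda_i$, so that $e_{t+1,i}=(1-z_i)e_{t,i}$.

**Step 1: moving away creates a large gradient.** For all $z\ge0$,
$$11z(z-2)\le z^2(z-1)^2.$$
This is trivial for $z\le2$. For $z=2+u$ with $u>0$, it says that $u^3+4u^2-6u+2\ge0$. Since $u^3\ge u^2-u/4$, the left side is at least $5u^2-\frac{25}4u+2$, which has negative discriminant.

Take $z=z_i$, multiply by $e_{t,i}^2$ and sum over $i$. Using also $z(z-2)\le z^2$ and (1), we obtain
$$\|e_{t+1}\|^2-\|e_t\|^2\le\min\Big\{\tfrac1{11}\eta_t^2\|g_{t+1}\|^2,\ r_t^2\Big\}.\tag{6}$$

**Step 2: $v_t$ outgrows the radius.** Let $R_t=\max_{k\le t}\|e_k\|^2$. Then $|r_t-\sqrt{R_t}|\le D_0$, and the right side of (6) also bounds $R_{t+1}-R_t$.

Let $s$ be the first index with $\sqrt{R_s}\ge100D_0$, with $s=\infty$ if there is none. By (1), $r_k\le202D_0$ for $k\le s$. For $t\ge s$ we have $0.99\le r_t/\sqrt{R_t}\le1.01$. Hence (6) shows that $y=R_{t+1}/R_t$ lies in $[1,2.03]$, and that
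$$\frac{v_{t+1}}{v_t}-1=\frac{r_{t+1}^2}{r_t^4}\,\eta_t^2\|g_{t+1}\|^2\ge11\cdot\frac{0.99^2}{1.01^4}\,y(y-1)\ge10y(y-1).$$
The function
$$\frac{y^{17/4}-1}{y-1}=\frac{17}4\int_0^1\big(1+u(y-1)\big)^{13/4}\,du$$
is convex. It equals $17/4$ at $y=1$ and is below $19$ at $y=2.03$, so it is at most $10y$ on $[1,2.03]$. Thus $v_{t+1}/v_t\ge y^{17/4}$. Multiplying these inequalities gives $R_t/R_s\le(v_t/v_s)^{4/17}$, and so
$$r_t^4\le2r_s^4\,(v_t/v_s)^{8/17}\qquad(t\ge s).\tag{7}$$

**Step 3: a cubic sum.** We claim that $M_T:=\sum_{k\le T}\eta_k^3\|g_k\|^2=O(\tau_TD_0^2)$. Each term with $k\le s$ is at most $\eta_kr_k^2\le\eta_k(202D_0)^2$. If $s<T$, then (7) bounds the remaining terms:
$$\sum_{k=s+1}^T\frac{r_k^4(v_k-v_{k-1})}{v_k^{3/2}}\le\frac{2r_s^4}{v_s^{8/17}}\int_{v_s}^\infty u^{-35/34}\,du=68\,\eta_sr_s^2\le68\,\tau_T(202D_0)^2 .$$

**Step 4: averaging.** Let $U_t=\sum_{i:\lambda_i>0}(e_{t,i}-e_{0,i})^2/\lambda_i$. Since $A(\hat x_T-x_*)=(e_0-e_{T+1})/\tau_T$, we have
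$$f(\hat x_T)-f_*=\frac{U_{T+1}}{2\tau_T^2}.$$
At step $t$, the $i$th term of $U_t$ changes by
$$\eta_t\big[2e_{t,i}e_{0,i}+(z_i-2)e_{t,i}^2\big]\le\eta_t\big[e_{0,i}^2+(z_i-1)e_{t,i}^2\big]\le\eta_t\big[e_{0,i}^2+\tfrac14z_i^2e_{t,i}^2\big].$$
Therefore $U_{T+1}\le\tau_TD_0^2+M_T/4$, which proves the first bound. For $T$ in the stated range, Theorem 1 gives $\tau_T\ge T/(28L)$, which proves the second.

**Step 5: limits.** By Theorem 1, $\sqrt{v_t}\le14Lr_t^2$ for large $t$. If $s=\infty$, then $r_t$ and $v_t$ are bounded. If $s<\infty$, the same follows from (7), because $4/17<1/2$. Both sequences are monotone, so $\eta_t$ converges.

Boundedness of $v_t$ also gives $Ae_t\to0$. The component of $e_t$ in $\ker A$ is constant, so $x_t$ converges to a minimizer. If $\lim\eta_t>2/L$, the top component of $e_t$ is eventually multiplied at each step by a factor of modulus greater than one. Since this component tends to zero, it must vanish at some finite time. ∎

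### 5.3 Divergence

*Proof of Theorem 3.* We may assume $r_\epsilon<1$.

**Stage 1: crossing the shallow hinge.** Let $\beta=\gamma/2$ and $\xi_t=1+a_t$. As long as $a_t<0$, the $y$-coordinates stay zero and $g_t=(\beta a_t,0,\dots,0)$. So $\xi_t$ increases, with $\xi_0=0$ and $\xi_1=r_\epsilon$. For $t\ge1$ we have $r_t=\xi_t$ and
$$\xi_{t+1}=\xi_t+\frac{\xi_t^2(1-\xi_t)}{\sqrt{r_\epsilon^2+\sum_{k=1}^t\xi_k^2(1-\xi_k)^2}}.\tag{8}$$

Suppose that $a_t<0$ for all $t$. Since $a_{t+1}=(1-\beta\eta_t)a_t$, we then have $\beta\eta_t<1$ for all $t$. On the other hand, (2) gives, for $t\ge1$,
$$\sqrt{v_t}\le\beta\sum_{k\le t}(1-\xi_k)(\xi_{k+1}-\xi_k)\le\beta\big(1-\xi_1(\xi_2-\xi_1)\big).$$
Thus $g_t\to0$, so $r_t\to1$ and $\lim\beta\eta_t>1$. This is a contradiction. Hence there is a first index $s$ with $a_s\ge0$.

Continued for all $t$, the recursion (8) defines each $\xi_t$ as a real-analytic function of $r_\epsilon\in(0,1)$. It satisfies $|\xi_{t+1}|\le2|\xi_t|$, so $\xi_t\to0$ as $r_\epsilon\to0$. Therefore each equation $\xi_t=1$ has at most countably many solutions. We exclude all of them. Then $p_0:=a_s\in(0,1]$.

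Since $\beta\eta_{s-1}\ge1$ and $r_{s-1}\le1$, we have $\sqrt{v_{s-1}}\le\beta$. We also have $\sqrt{v_{s-1}}\ge2\beta/9$. Indeed, either $r_\epsilon\ge1/3$, or some $k<s$ has $\xi_k\in[1/3,2/3]$, and in each case a single term of $v_{s-1}$ suffices. Thus
$$\tfrac1{81}\le v_{s-1}/\gamma^2\le\tfrac14.\tag{9}$$

**Stage 2: going around the cycle.** Name the coordinates $c_0=a$ and $c_j=y_{j\bmod n}$ for $j\ge1$. Let $\mathbf 1_j$ be the unit vector of $c_j$, and let $p_j$ be the value of $c_j$ at time $s+j$. We prove by induction that for all $j\ge0$:

- **(a)** $g_{s+j}=\mu x_{s+j}+u_j(\gamma\mathbf 1_j-\mathbf 1_{j+1})$, where $(1-\gamma)\gamma p_j\le u_j\le\gamma p_j$;
- **(b)** $1.2\le\gamma\eta_{s+j}\le28$;
- **(c)** $p_{j+1}\ge1.1\,p_j$.

Since $L\ge1$, (b) and (c) imply the theorem. Assume (a)–(c) for all indices below $j$. The $O(\gamma)$ terms below come only from the numerical bounds in (a)–(c), so they are uniform in $j$ and $r_\epsilon$.

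*The state.* In step $s+i$ with $i<j$, every coordinate is multiplied by a factor in $[1-28\gamma^2,1]$. In addition, $c_i$ loses at most $28\gamma p_i$, and $c_{i+1}$ is raised to $p_{i+1}$. So at time $s+k$ with $k\le j$:

- all coordinates are nonnegative, and those not among $c_0,\dots,c_k$ are zero;
- $(1-56\gamma)p_i\le c_i\le p_i$ for $\max\{0,k-n+1\}\le i\le k$;
- $0\le p_0-a\le28\gamma(1+k)p_0\le280\gamma p_k$, because $p_k\ge1.1^kp_0$;
- $\|x_{s+k}\|^2\le\sum_{i\le k}p_i^2\le6p_k^2$.

Let $q_k$ be the value of $c_{k+1}$ at time $s+k$. It is zero if $k<n$. Otherwise $q_k\le p_{k+1-n}\le1.1^{1-n}p_k$. For large $n$, we therefore always have $q_k\le\gamma^2p_k$.

*Proof of (a).* At time $s+j$, the shallow hinge is inactive. Every other hinge has argument $\gamma\cdot(\text{source})-(\text{target})$, and each coordinate is the source of exactly one hinge.

- The hinge with source $c_j$ has argument $u_j=\gamma p_j-q_j$, which lies in the required range.
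- A hinge whose source is zero has a nonpositive argument.
- A hinge with source $c_i$, where $\max\{0,j-n+1\}\le i<j$, has argument at most $\gamma p_i-p_{i+1}/2<0$.
- If $j\ge n$, the hinge with source $a$ remains. Its argument is negative, because $y_1\ge p_0/2$ and $a\le p_0$.

This proves (a). In particular, $\|g_{s+k}\|=(1+O(\gamma))\gamma p_k$ for all $k\le j$.

*Proof of (b).* Put $S_{-1}=1+2p_0$ and $S_k=1+2p_0+\|x_{s+k}\|^2$. We have $S_0-S_{-1}=p_0^2$. For $1\le k\le j$, step $s+k-1$ raises one coordinate from $q_{k-1}\le\gamma^2p_k$ to $p_k$, and multiplies the others by $1-O(\gamma)$. Hence
$$S_k-S_{k-1}=(1+O(\gamma))\,p_k^2>0\qquad(0\le k\le j).$$

Next, $\|x_{s+k}-x_0\|^2=S_k-2(p_0-a_{s+k})$ and $2p_k\le1+p_k^2\le S_k$. Since $S_k$ increases and $r_{s-1}\le1$, it follows that
$$(1-280\gamma)S_k\le r_{s+k}^2\le S_k.$$

We also have $S_k\le(2+O(\gamma))S_{k-1}$. For $k=0$ this holds because $p_0\le1$. For $k\ge1$ it holds because (1) gives $p_k\le q_{k-1}+r_{s+k-1}$. Combining these estimates,
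$$\frac{v_{s+k}-v_{s+k-1}}{\gamma^2}=(1+O(\gamma))\,S_k(S_k-S_{k-1})=\kappa_k\,(S_k^2-S_{k-1}^2),$$
where
$$\kappa_k=(1+O(\gamma))\frac{S_k}{S_k+S_{k-1}}\in\Big[\tfrac12-O(\gamma),\ \tfrac23+O(\gamma)\Big].$$
By (9) and $1\le S_{-1}\le3$, we have $v_{s-1}/(\gamma^2S_{-1}^2)\in[1/729,\,1/4]$. Summing over $k\le j$ gives
$$\tfrac1{729}\le\frac{v_{s+j}}{\gamma^2S_j^2}\le\tfrac23+O(\gamma).$$
Therefore $\gamma\eta_{s+j}=\gamma r_{s+j}^2/\sqrt{v_{s+j}}$ lies in $[\sqrt{3/2}-O(\gamma),\,27]$. Since $\sqrt{3/2}>1.22$, this proves (b) for large $n$.

*Proof of (c).* By (a) and (b), $p_{j+1}\ge\eta_{s+j}u_j\ge1.2(1-\gamma)p_j\ge1.1\,p_j$. ∎

## 6 Proofs for Leashed DoWG

The first three lemmas need no smoothness. Lemma 3 follows the localization argument of Carmon and Hinder (2022).

**Lemma 3** (Stability). *For all $t$, we have $x_t\in\mathcal B$, $r_t\le3D_0$, and $f(\hat x_t)-f_*\le2D_0r_t/\tau_t$.*

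*Proof.* Since $r_k\le r_t$ for $k\le t$,
$$\sum_{k\le t}\eta_k^2\|g_k\|^2\le\sum_{k\le t}\frac{N_k-N_{k-1}}{(4+N_k/r_t^2)^2}\le\int_0^\infty\frac{du}{(4+u/r_t^2)^2}=\frac{r_t^2}4.$$
Expanding $\|x_{k+1}-x_*\|^2$, summing, and using convexity gives
$$\|x_{t+1}-x_*\|^2+2\tau_t\big(f(\hat x_t)-f_*\big)\le D_0^2+r_t^2/4.$$
If $r_t\le3D_0$, this gives $x_{t+1}\in\mathcal B$ and hence $r_{t+1}\le3D_0$. The first two claims follow by induction.

For the third, (1) and $m_t\ge4$ give
$$D_0^2-\|x_{t+1}-x_*\|^2\le2D_0\|x_{t+1}-x_0\|\le\tfrac52D_0r_t.$$
Together with $r_t^2/4\le\frac34D_0r_t$, this proves the claim. ∎

**Lemma 4** (Size of the damping). *If $w>0$ and $r_k^2/v_k\le r_t^2/w$ for all $k\le t$, then $m_t\le5+\log(v_t/w)$.*

*Proof.* Taking $k=t$ shows that $v_t\ge w$. Also, $r_k^2/v_k\le r_t^2\min\{1/w,1/v_k\}$. Hence
$$N_t=\sum_{k\le t}\frac{r_k^2}{v_k}(v_k-v_{k-1})\le r_t^2\int_0^{v_t}\min\Big\{\frac1w,\frac1u\Big\}\,du=r_t^2\Big(1+\log\frac{v_t}w\Big).\qquad∎$$

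**Lemma 5.** *Suppose that $\|g_t\|\le G$ and $\tau_t\le br_t$ for all $t\le T$. Let $\bar m=\max_{t\le T}m_t$. Then $5Gb\ge1$, and*
$$\bar m\le10+8\log(5Gb),\qquad\eta_t\ge\frac{r_t}{\bar m^2G^2b}\ \ (t\le T),\qquad T+1\le2(\bar mGb)^2\Big(1+\log_2\frac{r_T}{r_\epsilon}\Big).$$

*Proof.* We have $m_0=5$ and $\tau_0=r_0/(5\|g_0\|)$, so $5Gb\ge1$. By (2), $\sqrt{v_t}/\bar m\le G^2\tau_t\le G^2br_t$. Together with $\eta_t\le br_t$, this gives
$$\frac1{\bar mb}\le\frac{\sqrt{v_t}}{r_t}\le\bar mG^2b\qquad(t\le T).$$
The upper bound yields the claim on $\eta_t$, and Lemma 1 then yields the claim on $T$.

The lower bound lets us apply Lemma 4 with $w=r_t^2/(\bar mb)^2$. This gives $\bar m\le5+4\log(\bar mGb)$. Since $4\log(\bar m/5)\le\bar m/2$, the claim on $\bar m$ follows. ∎

### 6.1 Smooth case

The proof of Theorem 1 bounded $f(x_p)-f(x_0)$ by smoothness. Here that bound would lose a factor $m_t^2$, so we need a sharper one. Since $N_k=N_{k-1}+\sigma_k^2r_k^2$ and $m_{k-1}\ge4$, for $k\ge1$ we have
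$$m_k\le m_{k-1}+\sigma_k^2\le(1+\sigma_k^2/4)\,m_{k-1}\le\tfrac54m_{k-1}.\tag{10}$$

**Lemma 6.** *Let $\Phi_k=\sqrt{v_k}/m_k$. Then $f(x_p)-f(x_0)\le10\,\Phi_p$ for every $p$.*

*Proof.* By (10), for $k\ge1$,
$$\Phi_{k-1}/\Phi_k\le\sqrt{1-\sigma_k^2}\,\big(1+\sigma_k^2/4\big)\le1-\sigma_k^2/4.$$
Telescoping, with $\Phi_{-1}=0$, gives $\sum_{k\le p}\sigma_k^2\Phi_k\le4\Phi_p$. By convexity and (1),
$$f(x_{k+1})-f(x_k)\le\|g_{k+1}\|\,\|x_{k+1}-x_k\|\le\frac{\sigma_k\sigma_{k+1}\sqrt{v_{k+1}}}{m_k}.$$
We have $\sqrt{v_{k+1}}\le\sqrt{v_k}+\sigma_{k+1}\sqrt{v_{k+1}}$ and $\sigma_k\le1$. So the numerator is at most
$$\sigma_k\sigma_{k+1}\sqrt{v_k}+\sigma_{k+1}^2\sqrt{v_{k+1}}\le\tfrac12\sigma_k^2\sqrt{v_k}+\tfrac32\sigma_{k+1}^2\sqrt{v_{k+1}}.$$
By (10) again, $f(x_{k+1})-f(x_k)\le\frac12\sigma_k^2\Phi_k+2\sigma_{k+1}^2\Phi_{k+1}$. Sum over $k<p$. ∎

*Proof of Theorem 5.* By Lemma 3, all iterates lie in $\mathcal B$, where $f$ is $L$-smooth.

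**Step 1: the warm-up.** By Lemma 2, we may apply Lemma 5 to the warm-up indices, with $G=\frac32\|g_0\|$ and $b=4/\|g_0\|$. Since $Gb=6$, we obtain
$$t_0=O(\Lambda),\qquad1/\eta_t=O(\|g_0\|/r_t)\quad(t<t_0).\tag{11}$$

Let $w=(\rho\|g_0\|/4)^2$. Then $v_{t_0}\ge w$. Indeed, either $t_0=0$ and $r_0>\rho$, or the last warm-up index has radius at least $\rho/2$ and gradient norm at least $\|g_0\|/2$.

Now let $k\le t$ with $t\ge t_0$. If $k\ge t_0$, then $v_k\ge w$, so $r_k^2/v_k\le r_t^2/w$. If $k<t_0$, then $r_k^2/v_k\le4/\|g_0\|^2\le r_t^2/w$. Lemma 4 therefore gives
$$m_t\le5+2\log\frac{4\sqrt{v_t}}{\rho\|g_0\|}\qquad(t\ge t_0).\tag{12}$$

**Step 2: a single step.** Smoothness and (1) give $\|g_{k+1}\|\le\|g_k\|+Lr_k/m_k$. Also, $\|g_k\|/r_k\le1/h_k$. Hence
$$\frac1{h_{k+1}}\le\frac{\sqrt{v_k}+r_{k+1}\|g_{k+1}\|}{r_{k+1}^2}\le\frac2{h_k}+\frac L{m_k}.$$
Multiplying by $m_{k+1}\le\frac54m_k$, we get
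$$\frac1{\eta_{k+1}}\le\frac{5}{2\eta_k}+\frac{5L}4.\tag{13}$$
It follows that $1/\eta_{t_0}=O(L)$. If $t_0=0$, this holds because $1/\eta_0=5\|g_0\|/r_0\le10L$. Otherwise, combine (11), (13) and $r_{t_0-1}\ge\rho/2$.

**Step 3: a run of small stepsizes.** Fix $t\ge t_0$. We show that $1/\eta_t=O(L)$, and may assume $\eta_t\le1/L$. Let $p\ge t_0$ be the smallest index such that $\eta_k\le1/L$ for all $p\le k\le t$. Either $p=t_0$ or $\eta_{p-1}>1/L$, so Step 2 gives $1/\eta_p=O(L)$.

Let $\bar m=\max_{p\le k\le t}m_k$. By (2), (4) and Lemma 6,
$$\frac{\sqrt{v_t}-\sqrt{v_p}}{\bar m}\le20\,\Phi_p+4\|g_0\|r_t.$$
Since $\sqrt{v_p}\le\bar m\Phi_p$, this gives
$$\sqrt{v_t}\le25\,\bar m\max\{\Phi_p,\ \|g_0\|r_t\}.\tag{14}$$
We distinguish two cases.

- *The maximum is $\Phi_p$.* Let $X=\sqrt{v_t/v_p}\ge1$. By (10) and $\sigma_k^2\le\log(v_k/v_{k-1})$,
$$\bar m\le m_p+2\log X\le m_p(1+\log X).$$
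Then (14) gives $X\le25(1+\log X)$. So $X=O(1)$ and $\bar m=O(m_p)$. Therefore $1/\eta_t\le\bar m\sqrt{v_t}/r_p^2=O(1/\eta_p)=O(L)$.

- *The maximum is $\|g_0\|r_t$.* By (12) and (14), $\bar m\le5+2\log(100\,\bar m\,r_t/\rho)$. Hence $\bar m=O(\log_+(r_t/\rho))$. Using (14) and $\|g_0\|=2L\rho$,
$$\frac1{\eta_t}\le\frac{25\,\bar m^2\|g_0\|}{r_t}=O\Big(L\,\frac{\log_+^2(r_t/\rho)}{r_t/\rho}\Big)=O(L),$$
because $r_t>\rho$.

**Step 4: the rate.** For $T\ge\max\{1,2t_0\}$, we now have $\tau_T=\Omega(T/L)$. By Lemma 3 and the choice of the output,
$$f(x_T^{\rm out})-f_*\le\frac{2D_0r_T}{\tau_T}\le\frac{6D_0^2}{\tau_T}=O\Big(\frac{LD_0^2}T\Big).\qquad∎$$

### 6.2 Nonsmooth case

*Proof of Theorem 4.* Let $b=\max_{t\le T}\tau_t/r_t$ and $Q=5Gb$. By Lemma 3, $\|g_t\|\le G$ for all $t$, and
$$f(x_T^{\rm out})-f_*\le\frac{2D_0}b=\frac{10\,GD_0}Q.$$
Lemma 5 and $r_T\le3D_0$ give $Q\ge1$ and $T=O(Q^2\Lambda\log_+^2Q)$. If $Q\ge T$, the claim is immediate. Otherwise $\log_+Q\le\log_+T$, so $1/Q=O\big(\sqrt{\Lambda/T}\,\log_+T\big)$. ∎
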